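# Sharp Limits of the Best Response–Pseudogradient Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when contractivity of pseudogradient play forces best response play to converge. Actions are unconstrained, costs are strongly convex in the player's own action, the pseudogradient is Lipschitz, and the number of players is arbitrary. First, for strongly monotone games with condition number $\kappa$, the exact worst-case rate of the continuous-time best response dynamics is $1-(\kappa-\kappa^{-1})/2$. These dynamics converge in every such game if and only if $\kappa\le1+\sqrt2$, with sharpness obtained using planar actions. Second, for scalar actions, we classify all norms that depend only on the empirical distribution of the absolute actions. Contractivity of either dynamics guarantees convergence of the other if and only if the norm is $\ell_1$ or $\ell_\infty$. Third, for every other such norm, best response play can reproduce any smooth vector field on a ball, up to a time scale and one additional rotation, while pseudogradient play contracts. The same holds for every $\kappa>1+\sqrt2$ if the action dimension is unrestricted.

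## I. Introduction

*Problem Description and Motivation:* In pseudogradient play, each player descends its own cost. In best response play, each player moves toward the minimizer of that cost. Gokhale, Davydov and Bullo [1] attach a gain matrix to each of these dynamics and prove that one matrix is Hurwitz exactly when the other is. A single test then certifies that both dynamics are contracting.

Gain matrices discard the signs of the interactions, and many contracting games fail this test. A common contraction theory for the two learning rules would need the equivalence to hold for contractivity itself. We therefore ask in which norms a contraction certificate for one rule controls the other. For the Euclidean norm, where the certificate is strong monotonicity, we also ask how well conditioned the game must be.

*Related Work:* Convergence of pseudogradient play under monotonicity goes back to Rosen [3]. Convergence under diagonal dominance and small-gain conditions is classical [4], [5], and so is the $\ell_1$ norm of the residual as a Lyapunov function [6]. Our positive results for $\ell_1$ and $\ell_\infty$ use these standard arguments.

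Continuous-time best response converges in convex-concave zero-sum games [7]. In discrete time it can oscillate under strong monotonicity [8], and [9] gives a sufficient condition for convergence that depends on the number of players.

The closest work is that of Ghosh [10]. For strongly monotone games, he proves local convergence, and global convergence under bilinear interactions. He also constructs strongly monotone games with an attracting periodic orbit, including one with three scalar players [10, Theorem 9.5]. Failure in the Euclidean norm is therefore known. To our knowledge, the critical condition number, the exact rate and the classification of norms are new.

Like [10], we finish our constructions by perturbing a family of periodic orbits. That paper also observes that varying the players' relative speeds can destroy convergence. Embedding arbitrary dynamics in a structured class follows a tradition started by Smale [11].

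*Contributions:* All results concern the regular games of Section II. The negative results use a large number of players.

(i) For strongly monotone games with vector actions, we find the exact worst-case rate of best response play, in continuous time and for every damping factor. The critical condition number is $1+\sqrt2$ in continuous time and $(1+\sqrt3)/2$ for the undamped iteration (Theorem 6).

(ii) For scalar actions, we classify the population norms, which include all $\ell_p$, Orlicz and Lorentz norms. Contractivity of one dynamics guarantees convergence of the other only for $\ell_1$ and $\ell_\infty$. Contractivity itself passes from pseudogradient to best response play only for $\ell_\infty$ (Theorem 9).

(iii) In each of these classes where continuous-time convergence fails, the dynamics are universal in the sense of Definition 2.

Section II collects preliminaries. Section III treats the Euclidean norm and Section IV treats general norms. The longer constructions are in the Appendix.

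## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean and spectral norms, and $[d]$ for the diagonal matrix with diagonal $d$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbb B^d$ be the open unit ball of $\mathbb R^d$. Smooth means $C^\infty$.

### A. Contraction theory

Given a norm, $(v,\xi)$ is a *norming pair* if $\|v\|=\|\xi\|_*=\xi^\top v=1$. The *margin* of a matrix is
$$\operatorname{mar}(A)=\min\{\xi^\top Av:(v,\xi)\text{ is a norming pair}\}.$$
By Lumer's formula [12], $-\operatorname{mar}(A)$ is the logarithmic norm of $-A$. The system $\dot x=-H(x)$ is *contracting* if $\operatorname{mar}(DH(x))\ge c>0$ for all $x$. It then has a unique equilibrium $x^*$, distances between solutions decay at rate $c$, and $\|H(x)\|\ge c\|x-x^*\|$; see [2].

*Lemma 1 (Margins):*

(i) $\operatorname{mar}(A+B)\ge\operatorname{mar}(A)+\operatorname{mar}(B)$ and $\operatorname{mar}(B)\ge-\|B\|$.

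(ii) If a sequence of norms converges pointwise to a norm in which $A$ has positive margin, then $A$ eventually has positive margin along the sequence.

(iii) Suppose $\|P\|\le1$ and $\xi^\top Av>0$ for all norming pairs with $\xi^\top Pv=1$. Then $\operatorname{mar}(A+K(I-P))>0$ for large $K$.

*Proof:* Statement (i) follows from the definition. For (ii), limits of norming pairs are norming pairs of the limit norm. If (iii) failed along $K\to\infty$, a limit of minimizing pairs would satisfy $\xi^\top Pv=1$ and $\xi^\top Av\le0$. ∎

### B. Games

Each of $N$ players chooses $x_i\in\mathbb R^n$ to minimize a $C^2$ cost $J_i(x_i,x_{-i})$. The pseudogradient $F$ has blocks $F_i=\nabla_{x_i}J_i$. For $n=1$, every smooth map $F$ is a pseudogradient.

The game is *regular* if $DF$ is bounded and the Hessians $\nabla^2_{x_i}J_i$ are uniformly positive definite. The best response $b_i(x_{-i})$ is then the unique zero of $F_i(\cdot,x_{-i})$, and it is $C^1$. We study
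$$\dot x=-F(x)\quad\text{(PG)},\qquad\qquad \dot x=b(x)-x\quad\text{(BR)}.$$
Let $W(x)$ be block diagonal, with $i$th block the average of $\nabla^2_{x_i}J_i$ over the segment from $(b_i,x_{-i})$ to $x$. Then
$$F(x)=W(x)\,(x-b(x)).\tag{1}$$

### C. Realization of vector fields

*Definition 2 (Universality):* A system *realizes* a smooth vector field $g$ on $\mathbb R^d$ if there are $\omega,\tau>0$ and a smooth embedding $\iota$ of $\mathbb T\times\mathbb B^d$ into its state space, with bounded image, such that:

(i) $\iota$ maps solutions of $\dot\theta=\omega$, $\dot p=\tau g(p)$ to solutions of the system;

(ii) $\iota(\mathbb T\times\Lambda)$ is asymptotically stable in the full state space whenever $\Lambda\subset\mathbb B^d$ is a compact asymptotically stable invariant set of $g$.

A class of systems is *universal* if every $g$, in every dimension, is realized by some member.

The choice $g(p)=-p$ gives an asymptotically stable periodic orbit. Other choices give chaotic attractors.

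*Definition 3 (Family of cycles):* A smooth field has a *$d$-parameter family of cycles* if, on some open set, it reads
$$\dot\theta=\omega>0,\qquad\dot p=0,\qquad\dot v=Sv$$
in smooth coordinates $\theta\in\mathbb T$ and $(p,v)$ near $0$. Here $p\in\mathbb R^d$, $S$ is Hurwitz, and $v$ may be absent.

*Lemma 4 (Perturbation):* Let $f$ have a $d'$-parameter family of cycles, and let $g$ be a smooth field on $\mathbb R^d$, $d\le d'$. There are smooth compactly supported fields $\tilde f$, arbitrarily small in $C^1$, such that $f+\tilde f$ realizes $g$.

*Proof:* Write $p=(p',p'')$ with $p'\in\mathbb R^d$. Rescale $p$ so that the chart contains the compact set $\{|p'|\le1,\ p''=0,\ v=0\}$. Add $\tau(g(p'),-p'')$ to $\dot p$, multiplied by a cutoff equal to one near this set, and take $\tau$ small. ∎

Our games consist of groups $\mathcal I_1,\dots,\mathcal I_m$ of sizes $N_k=\sigma_kN\ge2$ and a possibly empty idle group $\mathcal I_0$. The shares $\sigma_k$ are fixed rationals, and $N$ ranges over multiples of their common denominator.

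Let $y=Vx$ list the $m$ group averages. Let $Uy$ be the profile equal to $y_k$ on $\mathcal I_k$ and to zero on $\mathcal I_0$. Put $E=UV$ and $z=(I-E)x$. For $i\in\mathcal I_k$, let $y^i$ list the group averages computed without player $i$. It does not depend on $x_i$, and it differs from $y$ only in entry $k$:
$$y^i_k=y_k-\frac{z_i}{N_k-1},\qquad x_i-y^i_k=\frac{N_kz_i}{N_k-1}.\tag{2}$$

*Lemma 5 (Lifting):* Let the smooth field $f$ realize $g$, with the image of $\iota$ inside a closed ball $Y$. Suppose that a system reads, near $U(Y)$,
$$\dot x_i=a_k(y^i)(y_k^i-x_i)+f_k(y^i)\quad(i\in\mathcal I_k),\qquad\dot x_i=-a_0x_i\quad(i\in\mathcal I_0).\tag{3}$$
Here the constant $a_0$ and the smooth functions $a_k$ are positive, and they and $f$ do not depend on $N$. For large $N$, the system realizes $g$.

*Proof:* Let $\Gamma_k=(N_ka_kI+\partial f_k/\partial y_k)/(N_k-1)$. By (2),
$$\dot x_i=f_k(y)-\Gamma_k(y)z_i+O(|z|^2).$$
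The $z_i$ sum to zero over $\mathcal I_k$. Hence $\dot y=f(y)+O(|z|^2)$ and $\dot z_i=-\Gamma_k(y)z_i+O(|z|^2)$, so $U\iota$ satisfies Definition 2(i).

For large $N$, $\Gamma_k+\Gamma_k^\top\succ0$ on $Y$. A compact asymptotically stable invariant set has a smooth strict Lyapunov function [13]. If $\mathcal V$ is one for $\iota(\mathbb T\times\Lambda)$, then $\mathcal V(y)+C|z|^2$ is locally one for $U\iota(\mathbb T\times\Lambda)$ when $C$ is large. ∎

## III. The Critical Condition Number in the Euclidean Norm

Let $\mathcal G_\kappa$ be the class of games, with any $N$ and $n$, for which some $\mu>0$ satisfies
$$\tfrac12(DF+DF^\top)\succeq\mu I,\qquad|DF|\le\kappa\mu$$
everywhere. These games are regular, and (PG) is contracting in the Euclidean norm. Along with (BR), we consider the damped iteration
$$x^{k+1}=x^k+\lambda\,(b(x^k)-x^k),\qquad0<\lambda\le1.\tag{4}$$

*Theorem 6 (Exact rates and thresholds):* For $\kappa>1$, define
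$$c(\kappa)=1-\frac{\kappa-\kappa^{-1}}2,\qquad\rho(\kappa,\lambda)=\sqrt{1-\lambda(1+\kappa^{-1})+\tfrac14\lambda^2(\kappa+1)^2}+\tfrac12\lambda(\kappa-1).$$

(i) In every game of $\mathcal G_\kappa$, solutions of (BR) and (4) satisfy
$$|x(t)-x^*|\le e^{-c(\kappa)t}|x(0)-x^*|,\qquad|x^k-x^*|\le\rho(\kappa,\lambda)^k|x^0-x^*|.$$

(ii) For each $t$, $k$ and $\lambda$, neither factor can be reduced, even among games with $n=2$.

(iii) If $\kappa\le1+\sqrt2$, then $x^*$ is globally asymptotically stable for (BR) in every game of $\mathcal G_\kappa$.

(iv) If $\kappa>1+\sqrt2$, the dynamics (BR) of $\mathcal G_\kappa$ are universal. An asymptotically stable periodic orbit occurs already for $n=2$.

(v) Iteration (4) converges in every game of $\mathcal G_\kappa$ if $\lambda\kappa<2c(\kappa)$. It has a nonconvergent orbit in some game of $\mathcal G_\kappa$ if $\lambda\kappa>2c(\kappa)$.

By (1), best response play is pseudogradient play with the preconditioner $W(x)^{-1}$. The next lemma shows that a large population can produce any such preconditioner at almost no cost in condition number. It uses one group, containing all the players.

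*Lemma 7 (Prescribing the preconditioner):* Let $1<\kappa_0<\kappa$. Let $A\in\mathbb R^{n\times n}$ satisfy $\frac12(A+A^\top)\succeq I$ and $|A|\le\kappa_0$. Let $Q(y)$ be smooth, symmetric and constant outside a compact set, with $I\preceq Q\preceq\kappa_0I$.

There is $\varepsilon>0$ with the following property. For every smooth $h:\mathbb R^n\to\mathbb R^n$ with $|Dh|\le\varepsilon$, every closed ball $Y$ and all large $N$, some game in $\mathcal G_\kappa$ satisfies, near $U(Y)$,
$$b_i=y^i+f(y^i),\qquad f(y)=-Q(y)^{-1}(Ay+h(y)).$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 6:* A common scaling of the costs does not change $b$, so let $\mu=1$. Put
$$\alpha=\tfrac12(1+\kappa^{-1}),\qquad\delta=\tfrac12(1-\kappa^{-1}),$$
so that $c(\kappa)=\alpha-\delta\kappa$.

*Upper bounds.* In (1), $I\preceq W\preceq\kappa I$. Thus $W^{-1}=\alpha I+\Delta$, with $\Delta$ symmetric and $|\Delta|\le\delta$. For $e=x-x^*$ we have $e^\top F\ge|e|^2$ and $|F|\le\kappa|e|$. Along (BR),
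$$e^\top\dot e=-\alpha e^\top F-e^\top\Delta F\le-c(\kappa)|e|^2.\tag{5}$$
For (4),
$$|e-\lambda W^{-1}F|\le|e-\lambda\alpha F|+\lambda\delta|F|\le\Big(\sqrt{1-2\lambda\alpha+\lambda^2\alpha^2\kappa^2}+\lambda\delta\kappa\Big)|e|=\rho|e|.$$
This proves (i).

Moreover, $\rho-1$ has the sign of $\lambda\kappa-2c(\kappa)$. If $\lambda\delta\kappa<1$, this follows by squaring and using $\alpha^2-\delta^2=1/\kappa$. Otherwise both quantities are positive. This gives the first half of (v).

*The critical case.* We have $c(\kappa)\ge0$ exactly when $\kappa\le1+\sqrt2$. For (iii) it therefore suffices to show that (5) is strict when $e\ne0$.

Suppose equality holds, and let hats denote normalized vectors. Then $e^\top F=|e|^2$, $|F|=\kappa|e|$ and $\hat e^\top\Delta\hat F=-\delta$. The last identity forces $\Delta\hat F=-\delta\hat e$ and $\Delta\hat e=-\delta\hat F$. Hence $u=\hat e+\hat F$ satisfies $Wu=\kappa u$.

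Each block of $W$ averages a continuous Hessian bounded by $\kappa I$ over a segment ending at $x$. Thus $u_i^\top\nabla^2_{x_i}J_i(x)u_i=\kappa|u_i|^2$ for every $i$. Let $M$ be the symmetric part of $DF(x)$. Since $M\preceq\kappa I$, each $u_i$, padded with zeros, lies in $\ker(M-\kappa I)$. So $Mu=\kappa u$.

Similarly, $e^\top F=|e|^2$ and $F=\int_0^1DF(x^*+se)e\,ds$ force $Me=e$. Therefore $u\perp e$, which contradicts $u^\top\hat e=1+1/\kappa$.

*Extremal games.* Fix $\kappa_0\in(1,\kappa)$, and now let $\alpha,\delta$ correspond to $\kappa_0$. Take $n$ even and identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Let $A$ be multiplication by $1+\mathrm i\omega_0$, where $\omega_0=\sqrt{\kappa_0^2-1}$. We use $\lambda=0$ for continuous time.

For $y\ne0$, let $v_1,v_2$ be the unit vectors along $Ay$ and $(I-\lambda\alpha A)y$. They are linearly independent over $\mathbb R$. The reflection $H(y)$ across $(v_1+v_2)^\perp$ is therefore smooth in $y$, and it sends $v_1$ to $-v_2$. For a smooth compactly supported $\psi:(0,\infty)\to[0,1]$, set
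$$Q(y)^{-1}=\alpha I+\delta\,\psi(|y|)H(y).$$
Lemma 7 applies. With $h=0$ and $0\in Y$, the equilibrium is $x^*=0$ and
$$f(y)=-\alpha Ay+\delta\kappa_0\,\psi(|y|)\,|y|\,v_2.$$
On the profiles $Uy$ with $y\in Y$, (BR) is $\dot y=f(y)$ and (4) is $y\mapsto y+\lambda f(y)$. For $\lambda=0$,
$$\dot y=\big(\delta\kappa_0\psi(|y|)-\alpha-\mathrm i\alpha\omega_0\big)y.\tag{6}$$

Where $\psi=1$, the modulus $|y|$ evolves exactly by the factor $e^{-c(\kappa_0)t}$ in continuous time, and by $\rho(\kappa_0,\lambda)$ per step in discrete time. Choose $\psi=1$ on all radii visited during the given horizon, take $Y$ large, and let $\kappa_0\uparrow\kappa$. This proves (ii).

If $\rho(\kappa,\lambda)>1$, then $\rho(\kappa_0,\lambda)=1$ for some $\kappa_0\in(1,\kappa)$, because $\rho(1,\lambda)=1-\lambda$. The orbit then stays on a sphere, which completes (v).

For (iv), take $\kappa_0>1+\sqrt2$ and $\psi=\alpha/(\delta\kappa_0)<1$ near radius one. There (6) is a pure rotation. The coordinates
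$$\theta=-\arg y_1,\qquad p=(|y_1|-1,\ y_2e^{\mathrm i\theta},\dots,y_{n/2}e^{\mathrm i\theta})$$
exhibit an $(n-1)$-parameter family of cycles. Apply Lemma 4, then Lemma 7 with $h=-Q\tilde f$, and finally Lemma 5. This realizes every $g$ of dimension at most $n-1$. ∎

## IV. Norms That Link the Two Dynamics

In this section actions are scalar.

*Definition 8 (Population norm):* A *population norm* is a family of norms on the spaces $\mathbb R^N$, $N\ge1$, such that $\|\mathbf 1\|=1$ and $\|x\|$ depends only on the empirical distribution of $|x_1|,\dots,|x_N|$.

We normalize $\|x\|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$, which does not affect contractivity. Other examples are the average of a fixed top fraction of the $|x_i|$, and normalized sums or maxima of population norms.

*Theorem 9 (Classification):* Fix a population norm, and consider regular games with scalar actions and any number of players.

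(i) Suppose the norm is $\ell_1$ or $\ell_\infty$. If either (PG) or (BR) is contracting in it, then all solutions of the other converge exponentially to the Nash equilibrium.

(ii) For any other population norm, the dynamics (BR) of the games with contracting (PG) are universal. So are the dynamics (PG) of the games with contracting (BR).

(iii) Contractivity of (PG) in the given norm always implies contractivity of (BR) in some norm if and only if the given norm is $\ell_\infty$.

### A. Reduced models

A population norm is invariant under sign changes, so it is monotone in the $|x_i|$. Averaging over a group is a convex combination of permutations, so it is nonexpansive. It follows that $\|E\|\le1$ and
$$\|x\|_1\le\|x\|\le\|x\|_\infty.$$
Let $\varphi(\sigma)$ be the norm of the indicator of a share $\sigma$ of the players. By monotonicity, $\varphi$ is nondecreasing. By averaging, $\varphi(\sigma)/\sigma$ is nonincreasing. Put $\varphi_0=\inf\varphi$.

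*Definition 10 (Reduced model):* A *reduced model* consists of:

- positive rational shares $\sigma_1,\dots,\sigma_m$ with sum less than one, which define the norm $\nu(y)=\|Uy\|$ on $\mathbb R^m$;
- a matrix $A$ and a smooth map $h$ with
$$L(h):=2\sup_y\max_k\sum_l\frac{|\partial_lh_k(y)|}{\sigma_l}<\operatorname{mar}_\nu(A);$$
- smooth positive speeds $d_k(y)$ that are bounded, bounded away from zero and Lipschitz, and that are constant if $\varphi_0>0$.

Its field is $f(y)=-[d(y)](Ay+h(y))$.

*Lemma 11 (From models to games):* Given a reduced model and a closed ball $Y$, for all large $N$ there are two regular games with the following properties. In the first, (PG) is contracting and (BR) has the form (3) near $U(Y)$. In the second, (BR) is contracting and (PG) has that form. In both, the field in (3) is a positive multiple of $f$, and the data in (3) do not depend on $N$.

*Proof:* See Appendix B. ∎

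*Lemma 12 (Existence of an oscillator):* Every population norm other than $\ell_1$ and $\ell_\infty$ admits a reduced model with $h=0$ whose field has a one-parameter family of cycles.

*Proof:* See Appendix C. ∎

*Lemma 13 (Adding parameters):* Under the same hypothesis, for every $d\ge1$ some reduced model has a $2d$-parameter family of cycles.

*Proof:* Start from Lemma 12, with coordinates satisfying $\dot\theta_0=\omega$, $\dot r=0$ and $\dot v=Sv$. Form $2d$ new groups from part of the idle share, with coordinates $w\in\mathbb R^{2d}$.

Let $P$ be the projection onto the old coordinates. If a norming pair attains the value one on $P$, its old components form a norming pair for the old norm. By Lemma 1(iii), $A\oplus KI$ has positive margin for some $K>0$.

The system $\dot r=u$, $\dot{\tilde w}_k=k(r-\tilde w_k)$, $k=1,\dots,2d$, is controllable by the Hautus test. Choose a linear feedback $u=\ell(r,\tilde w)$ that places its spectrum at $\{-1,\pm\mathrm i,\dots,\pm d\mathrm i\}$.

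Give the $k$th new group the constant speed $\varepsilon k/K$. Fix a cutoff supported in the chart and equal to one near $\{r=0,v=0,w=0\}$. Use it to define $h$ so that, near this set, the field reads
$$\dot\theta_0=\omega,\qquad\dot v=Sv,\qquad\dot r=\varepsilon\,\ell(r,w/\eta),\qquad\dot w_k=\varepsilon k(\eta r-w_k).$$
Before the cutoff, the new components of $h$ are $-K\eta r$ and the old ones are $O(\varepsilon/\eta)$ in $C^1$. Thus $L(h)=O(\eta+\varepsilon/\eta)$. We obtain a reduced model by taking $\eta$ small and then $\varepsilon=\omega/j_0$ for a large integer $j_0$.

A linear change of $(r,w)$ gives $\dot v_0=-\varepsilon v_0$ and $\dot\zeta_j=\mathrm i\varepsilon j\zeta_j$, with $\zeta_j\in\mathbb C$ for $j=1,\dots,d$. For small $r_0>0$, put $\theta=\arg\zeta_1$ and
$$p=\big(|\zeta_1|-r_0,\ \theta_0-j_0\theta,\ \zeta_2e^{-2\mathrm i\theta},\dots,\zeta_de^{-d\mathrm i\theta}\big).$$
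Near $p=0$ we have $\dot\theta=\varepsilon$ and $\dot p=0$, and $(v,v_0)$ obeys a Hurwitz linear system. ∎

### B. Proof of Theorem 9

(i) Let $\dot x=-H(x)$ be the contracting system, with margin $c$. By (1), the other system is $\dot x=-[d(x)]H(x)$, with all $d_i\ge d_->0$.

The $\ell_\infty$ margin of a matrix $M$ is $\min_i(M_{ii}-\sum_{j\ne i}|M_{ij}|)$. The $\ell_1$ margin is the same expression for columns.

For $\ell_\infty$, the error $e=x-x^*$ obeys $\dot e=-[d]\bar Me$, where $\bar M$ is an average of Jacobians of $H$. The matrix $[d]\bar M$ has margin at least $cd_-$.

For $\ell_1$, the residual obeys $\dot H=-DH\,[d]\,H$. The matrix $DH\,[d]$ has margin at least $cd_-$, and $\|e\|_1\le\|H\|_1/c$. In both cases $e\to0$ exponentially.

(ii) Given $g$, apply Lemmas 13 and 4. Replacing $h$ by $h-[d]^{-1}\tilde f$ preserves the strict inequality in Definition 10 when $\tilde f$ is small. Hence some reduced model realizes $g$. Lemmas 11 and 5 give both claims.

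(iii) Suppose (PG) has $\ell_\infty$ margin $c$. For $j\ne i$, we have $\partial_jb_i=-\partial_jF_i/\partial_iF_i$, evaluated at $(b_i,x_{-i})$. Hence
$$\sum_{j\ne i}|\partial_jb_i|\le1-c/\sup\partial_iF_i,$$
and (BR) is contracting in $\ell_\infty$.

For $\ell_1$ we have $\varphi_0=0$. Take $m=1$, $A=1$, $h=0$ and a speed for which $y\,d(y)$ is somewhere decreasing. In the first game of Lemma 11, two solutions of (BR) on the line $U(\mathbb R)$ move apart for a while, so (BR) contracts in no norm. For the remaining norms, (ii) gives a periodic orbit. ∎

*Remark 14:* For scalar actions, a Hurwitz gain matrix implies contractivity in a weighted $\ell_\infty$ norm, and rescaling the actions removes the weights. The equivalence in [1] thus falls within the single exceptional case of Theorem 9(iii).

## V. Conclusion

Over all population sizes and action dimensions, a Euclidean certificate for pseudogradient play guarantees convergence of best response play exactly up to condition number $1+\sqrt2$. For scalar actions, $\ell_1$ and $\ell_\infty$ are the only population norms that give such a guarantee without any restriction on conditioning. Beyond these boundaries the dynamics are universal. We have not determined the critical condition number for a fixed number of players, for scalar actions, or under action constraints.

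## Appendix

Appendices A and B use a standard logarithmic cutoff. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. For $\eta\in(0,1)$, let $\chi(s)=\chi_0(\eta\log(s/\eta))$ and $\chi(0)=1$. Then
$$\chi=1\text{ near }0,\qquad\chi=0\text{ on }[\eta,\infty),\qquad|s\chi'(s)|+|s^2\chi''(s)|\le C\eta.\tag{7}$$
Constants $C$ do not depend on $N$ or $\eta$. We write $\partial_v$ for the derivative in the direction $v$.

### A. Proof of Lemma 7

Use the norm $\|x\|^2=N^{-1}\sum_i|x_i|^2$. Put
$$u_i=x_i-y^i,\qquad s=\|u\|,\qquad q_i=\tfrac12u_i^\top(Q(y^i)-I)u_i,$$
and define the smooth costs
$$J_i=x_i^\top\big(Ay^i+h(y^i)\big)+\tfrac12|u_i|^2+\chi(s)\,q_i.$$
Since $\sum_ju_j=0$, we have $\nabla_{x_i}s=u_i/(s(N-1))$ for $s>0$. Therefore $F_i=Ay^i+h(y^i)+M_iu_i$, where
$$M_i=I+\chi(s)(Q(y^i)-I)+\frac{\chi'(s)\,q_i}{s(N-1)}\,I.$$
Let $\bar M=I+\chi(s)(Q(y)-I)$, so that $I\preceq\bar M\preceq\kappa_0I$.

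Let $\|v\|=1$. By (2),
$$|y^i-y|\le s,\qquad|\partial_vy^i|\le2,\qquad\|\partial_vu\|\le2,\qquad|\partial_vs|\le2.$$
Also $|u_i|\le\sqrt N\,s$ and $|\partial_vu_i|\le2\sqrt N$. For $s\le1$ this gives $|q_i|\le CNs^2$ and $|\partial_vq_i|\le CNs$. With (7), we obtain at every profile
$$|M_i-\bar M|\le C\eta,\qquad s\,|\partial_vM_i|\le C\eta.$$
Writing $\bar v$ for the average of the $v_i$, we conclude that
$$(DF\,v)_i=A\bar v+\bar M(v_i-\bar v)+r_i,\qquad\|r\|\le C(\varepsilon+\eta+1/N).$$
The main term acts as $A$ on constant profiles and as $\bar M$ on their orthogonal complement. Its symmetric part is at least $I$, and its norm is at most $\kappa_0$. So the game lies in $\mathcal G_\kappa$ once $\varepsilon$, $\eta$ and $1/N$ are small. Fix such $\varepsilon$ and $\eta$.

Let $x\in U(Y)$, and replace $x_i$ by $y^i+f(y^i)$. The new profile has $s=O(N^{-1/2})$, uniformly over $Y$. For large $N$ it lies in the interior of the region $\{\chi=1\}$. By continuity, the same holds for $x$ near $U(Y)$. In that region $F_i=Ay^i+h(y^i)+Q(y^i)u_i$, which vanishes at the new profile. Hence $b_i=y^i+f(y^i)$. ∎

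### B. Proof of Lemma 11

Scale the speeds so that $d_k\le1$, and write $\operatorname{mar}_\nu(A)=L(h)+3c$. By compactness, as in Lemma 1(iii), there is $K\ge\max\{1,\max_kA_{kk}\}$ such that
$$\zeta^\top Ay+K(1-\zeta^\top y)\ge L(h)+2c\qquad\text{whenever }\nu(y)\le1,\ \nu_*(\zeta)\le1.$$
For a norming pair $(v,\xi)$ in $\mathbb R^N$, apply this to $y=Vv$ and $\zeta=U^\top\xi$. We get, for every $N$,
$$\operatorname{mar}\big(UAV+K(I-E)\big)\ge L(h)+2c.\tag{8}$$

*First game.* Let $q_k=K/d_k$ and $q_k^0=\inf q_k\ge K$. Choose a norm $s$ on $\mathbb R^N$, smooth off the origin, with $\|z\|\le s(z)\le2\|z\|$. For $i\in\mathcal I_k$, define
$$F_i=\big(Ay^i+h(y^i)\big)_k+\tilde q_i\,(x_i-y_k^i),\qquad\tilde q_i=q_k^0+\chi(s(z))\big(q_k(y^i)-q_k^0\big).$$
For idle players, let $F_i=Kx_i$. By (2),
$$F_i=(Ay)_k+h_k(y^i)+M_iz_i,\qquad M_i=\frac{N_k\tilde q_i-A_{kk}}{N_k-1}.$$
Let $\bar M_k$ be $M_i$ with $q_k(y)$ in place of $q_k(y^i)$. Then $\bar M_k\ge K$.

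Let $\|v\|=1$. Since $\|\cdot\|_1\le\|\cdot\|$,
$$|\partial_vy^i_l|\le2/\sigma_l,\qquad|y^i-y|\le2\|z\|/\sigma_k.$$
Together with (7), this gives
$$|\partial_v(h_k(y^i))|\le L(h),\qquad|M_i-\bar M_k|\le C\eta,\qquad\|z\|\,|\partial_vM_i|\le C\eta.$$
Let $E_k$ average over $\mathcal I_k$ and fix the other coordinates. By monotonicity of the norm,
$$DF=UAV+K(I-E)+\sum_k(\bar M_k-K)(I-E_k)+\mathcal R,\qquad\|\mathcal R\|\le L(h)+C\eta.$$
Each $I-E_k$ has nonnegative margin. By (8), $\operatorname{mar}(DF)\ge c$ for a fixed small $\eta$. Norming pairs along the coordinate axes give $\partial_iF_i\ge c$. Since $DF$ is bounded, the game is regular.

We claim that $b_i=y^i_k+f_k(y^i)/K$ near $U(Y)$. This value is a zero of $F_i(\cdot,x_{-i})$ provided that $\tilde q_i=q_k(y^i)$ at the deviated profile. If the speeds are constant, that identity holds everywhere. Otherwise $\varphi_0=0$. A bounded deviation of one player from $U(Y)$ then has $s(z)=O(\varphi(1/N))\to0$, so for large $N$ it lies in the interior of $\{\chi=1\}$. The claim follows, and (BR) has the form (3) with $a_k=1$ and field $f/K$.

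*Second game.* Let $F^0$ be the pseudogradient above with all speeds equal to one. Its best response satisfies $b^0(x)-x=-F^0(x)/K$ globally, so this field is contracting.

Let $d_k^0=\inf d_k$. Let $\operatorname{sat}$ be smooth, bounded, Lipschitz and nondecreasing. Choose it equal to the identity on an open interval containing $0$ and all values of the $F_i^0$ on $U(Y)$. Define
$$F_i=d_k^0F_i^0+\big(d_k(y^i)-d_k^0\big)\operatorname{sat}(F_i^0)\qquad(i\in\mathcal I_k),$$
and keep $F_i=Kx_i$ for idle players.

This game is regular. Since $F_i$ and $F_i^0$ have the same zeros, its best response is $b^0$. Near $U(Y)$ we have $F_i=d_k(y^i)F_i^0$. Thus (PG) has the form (3) with $a_k=Kd_k$ and field $f$. ∎

### C. Proof of Lemma 12

The two monotonicity properties of $\varphi$ give it a continuous extension to $(0,1]$, with $\varphi(2\sigma)/\varphi(\sigma)\in[1,2]$. If this ratio is identically one, then $\varphi\equiv1$ and the norm is $\ell_\infty$. If it is identically two, then $\varphi(\sigma)=\sigma$ and the triangle inequality shows that the norm is $\ell_1$. We may therefore fix a rational $\sigma<1/2$ with
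$$1<\varphi(2\sigma)/\varphi(\sigma)<2.\tag{9}$$
A diagonal rescaling of coordinates preserves the form $-[d]Ay$, so we rescale freely.

#### 1) The case $\varphi_0=0$

Take two groups of share $\sigma$, scaled so that $\nu(e_1)=\nu(e_2)=1$. Then $1<\nu(1,1)<2$.

We claim that $|\zeta_1v_2-\zeta_2v_1|<1$ for every norming pair $(v,\zeta)$. After sign changes, all four entries lie in $[0,1]$. Up to exchanging indices, the value one would require $\zeta_1=v_2=1$ and $\zeta_2v_1=0$. Since $\zeta^\top v=1$, either $v=(1,1)$ or $\zeta=(1,1)$. These give $\nu(1,1)=1$ and $\nu(1,1)=2$, respectively, so the claim holds. By compactness,
$$A=\begin{bmatrix}1&\beta\\-\beta&1\end{bmatrix}$$
has positive margin for some $\beta>1$.

Choose a smooth positive $\pi/2$-periodic function $\varrho$ with
$$\int_0^{\pi/2}\varrho\sin\theta\,d\theta=\beta-1,\qquad\int_0^{\pi/2}\varrho\cos\theta\,d\theta=\beta+1.$$
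It exists because the attainable pairs form a convex cone that is dense in the positive quadrant. Define a curve by $\gamma(0)=(\beta,-1)$ and $\gamma'=\varrho\,(-\sin\theta,\cos\theta)$. Then $\gamma(\pi/2)=(1,\beta)$. Hence $\gamma$ is a closed strictly convex curve, invariant under quarter turns about the origin.

The line $(Ay)_1=0$ crosses $\gamma$ transversally, exactly at $\theta=0$ and $\theta=\pi$. These are also the zeros of $\gamma_1'$, which are simple. At $\theta=\pi/2$, the signs of $(A\gamma)_1$ and $\gamma_1'$ are opposite. So $d_1=-\gamma_1'/(A\gamma)_1$ extends to a smooth positive function on the curve. By symmetry, so does $d_2=-\gamma_2'/(A\gamma)_2$.

Extend the speeds constantly along rays near $\gamma$, and interpolate them to one outside an annulus. In the coordinates $y=(1+p)\gamma(\theta)$, the field reads $\dot\theta=1$, $\dot p=0$.

#### 2) The case $\varphi_0>0$

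Here the speeds must be constant. We will build a linear feedback loop with gain above one and close it through a chain of small groups, which acts as a delay line. The gain comes from the following fact.

*Lemma 15 (Planar gain):* Let $\mathcal C\subset[-1,1]^2$ be compact, convex and symmetric in both axes. Suppose it contains $e_1$ and $e_2$ but not $(1,1)$. Then there exist:

- $\xi\in(0,\infty)^2$ and $y^0\in\mathcal C$, with $\max_{y\in\mathcal C}\xi^\top y=\xi^\top y^0=1$ and $y_2^0>0$;
- $\vartheta>0$ and vectors $a_1,\dots,a_J\in\mathbb R^2$, with $\sum_j[-1,1]a_j\subset\mathcal C$ and
$$\sum_j\Big|\frac{\xi_1a_{j1}}{1+\mathrm i\vartheta}+\xi_2a_{j2}\Big|>1.\tag{10}$$

*Proof:* The function $H(s)=\max_{y\in\mathcal C}(sy_1+y_2)$ is convex and 1-Lipschitz. It satisfies $\max\{1,|s|\}\le H(s)\le1+|s|$ and $H(1)<2$. So it is not affine on some interval $[s_-,s_+]\subset(0,\infty)$.

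Subtract the chord from $H$ and add $k(s-s_-)(s_+-s)$, with $k>0$ small. The result has an interior minimizer $s_0$. Hence, for some subgradient $p$ of $H$ at $s_0$ and all $s\in\mathbb R$,
$$H(s)\ge H(s_0)+p(s-s_0)+k(s-s_0)^2\,\mathbf 1_{[s_-,s_+]}(s).\tag{11}$$
The Lipschitz bound gives $p<1$. Subgradients of $H$ are first coordinates of maximizers, so $y^0=(p,\,H(s_0)-ps_0)$ lies in $\mathcal C$. It satisfies $y_2^0\ge s_0(1-p)>0$. Put $\xi=(s_0,1)/H(s_0)$.

Consider the real-linear map $\mathcal Ly=s_0y_1/(1+\mathrm i\vartheta)+y_2$ into $\mathbb C$. By Cauchy's formula, the perimeter of a planar convex body is the integral of its support function. Thus
$$\tfrac14\operatorname{per}(\mathcal L\mathcal C)=\tfrac12\int_{-\pi/2}^{\pi/2}H\Big(\frac{s_0(1-\vartheta\tan t)}{1+\vartheta^2}\Big)\cos t\,dt.$$
Insert (11). The affine terms contribute $H(s_0)+O(\vartheta^2)$. The remaining term, divided by $\vartheta^2$, tends to infinity as $\vartheta\to0$. This follows from Fatou's lemma, since $\int_{-\pi/2}^{\pi/2}\tan^2t\cos t\,dt=\infty$. So $\frac14\operatorname{per}(\mathcal L\mathcal C)>H(s_0)$ for small $\vartheta$.

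The same inequality holds for a centrally symmetric polygon inscribed in $\mathcal C$ and close to it. Such a polygon has the form $\sum_j[-1,1]a_j$, and its image has perimeter $4\sum_j|\mathcal La_j|$. This proves (10). ∎

*The delay line.* Let $c_1,\dots,c_J\in\mathbb C$ satisfy $\sum_j|c_j|>1$. Put
$$w^\circ_l=\Big(\frac{1-\varepsilon^2}{1+\mathrm i\varepsilon}\Big)^l,\qquad l=0,\dots,M,\qquad M=\lceil2\pi/\varepsilon\rceil.$$
As $\varepsilon\to0$, this set of points converges to the unit circle. For small $\varepsilon$, its convex hull contains the disc of radius $1/\sum_j|c_j|$. Hence there is a row-stochastic matrix $R$ with
$$\sum_jc_j(Rw^\circ)_j=1=w_0^\circ.\tag{12}$$
With the vectors of Lemma 15, the matrix $B=[a_1\cdots a_J]R$ maps the unit cube into $\mathcal C$.

*The limit norm.* Consider the profile with values $y_1/\varphi(\sigma)$, $y_2/\varphi(\sigma)$ and $s/\varphi_0$ on shares $\sigma$, $\sigma$ and $\sigma'$, and zero elsewhere. Let $\mathcal N(y_1,y_2,s)$ be the monotone limit of its norm as $\sigma'\downarrow0$.

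Then $\mathcal N$ is a sign-invariant norm on $\mathbb R^3$, symmetric in $y_1,y_2$ and equal to one on the coordinate vectors. By (9), $\mathcal N(1,1,0)>1$.

Now use $M+1$ groups of share $\sigma'$, with values $w_l/\varphi_0$. The norm lies between the two norms obtained by placing $\|w\|_\infty/\varphi_0$ on share $\sigma'$ and on share $(M+1)\sigma'$. It therefore converges to $\mathcal N(y_1,y_2,\|w\|_\infty)$.

We next construct a matrix $A$ with positive margin in this limit norm, and a positive diagonal $\Omega$, such that $A+\mathrm i\Omega$ is singular. There are two alternatives.

*First alternative: $\mathcal N(1,0,1)>1$.* Omit the second group. Apply Lemma 15 to $\mathcal C=\{(t,s):\mathcal N(t,0,s)\le1\}$. On vectors $(t,w_0,\dots,w_M)$, define
$$T(t,w)=(\xi_1t\,y^0+\xi_2Bw,\ 0,\dots,0),\qquad T'(t,w)=(t,w_0,w_0,w_1,\dots,w_{M-1}).$$
The planar vector in $T$ fills the coordinates $(t,w_0)$. Clearly $\|T'\|\le1$. Also $\|T\|\le1$, because
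$$\|T(t,w)\|\le\xi_1|t|+\xi_2\|w\|_\infty\le\|(t,w)\|.$$
For $r\in(0,1)$, the matrix
$$A=I-rT+(\varepsilon^{-2}-1)(I-T')$$
thus has margin at least $1-r$.

Consider the equation $(A+\mathrm i\Omega)(t,w^\circ)=0$. Rows $l\ge1$ hold with $\Omega_l=1/\varepsilon$. Solving the first row for $t$ turns the remaining row into (12), with
$$c_j=\frac{r\xi_2}{1+\mathrm i\Omega_0}\Big(\frac{r\xi_1y_2^0\,a_{j1}}{1-r\xi_1y_1^0+\mathrm i\Omega_t}+a_{j2}\Big).$$
Take $\Omega_t=\vartheta\xi_2y_2^0$. At $r=1$ and $\Omega_0=0$, the $c_j$ are the terms in (10). Choose $r<1$ and $\Omega_0>0$ close to these values, so that $\sum_j|c_j|>1$. Then choose $\varepsilon$ and $R$ to satisfy (12).

*Second alternative: $\mathcal N(1,0,1)=1$.* Lemma 15 now applies to $\mathcal C=\{y:\mathcal N(y_1,y_2,1)\le1\}$. For $r\in(0,1)$, define
$$P(y,w)=(rBw,\,w),$$
$$A_0(y,w)=\big(0,\ w_0-r\xi^\top y,\ w_1-(1-\varepsilon^2)w_0,\ \dots,\ w_M-(1-\varepsilon^2)w_{M-1}\big).$$
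We have $\|P(y,w)\|\le\|w\|_\infty$, so $\|P\|\le1$.

Let $((y,w),(\zeta,\zeta'))$ be a norming pair that attains the value one on $P$. The set $\mathcal C\times\{w\}$ lies in the unit ball, and $rBw$ is interior to $\mathcal C$. Hence $\zeta=0$. Then $\zeta'^\top w=1$ and $\sum_l|\zeta_l'|\le1$, so $\|w\|_\infty=1$. This gives $y\in\mathcal C$ and $|\xi^\top y|\le1$.

The value of this pair on $A_0$ is therefore at least $1-\max\{r,1-\varepsilon^2\}>0$. By Lemma 1(iii), $A=A_0+K(I-P)$ has positive margin for large $K$.

Give $\Omega$ the entries $K\vartheta$ and $K\vartheta'$ on $y$, the entry $\Omega_0$ on $w_0$, and the entry $\varepsilon$ on each other $w_l$. Eliminating $y$ from $(A+\mathrm i\Omega)(y,w^\circ)=0$ leaves (12), with
$$c_j=\frac{r^2}{1+\mathrm i\Omega_0}\Big(\frac{\xi_1a_{j1}}{1+\mathrm i\vartheta}+\frac{\xi_2a_{j2}}{1+\mathrm i\vartheta'}\Big).$$
By (10), $\sum_j|c_j|>1$ for $r$ near one and small positive $\vartheta'$ and $\Omega_0$. Choose these first, then $\varepsilon$ and $R$, and finally $K$.

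*Completion of the proof.* In both alternatives, Lemma 1(ii) shows that $A$ has positive margin for some actual rational share $\sigma'>0$. The matrix $-A$ is Hurwitz, whereas $-\Omega^{-1}A$ has the eigenvalue $\mathrm i$.

On the segment from $I$ to $\Omega^{-1}$, let $[d]$ be the first point at which $-[d]A$ is not Hurwitz. Its spectrum lies in the closed left half-plane. Since $A$ is invertible, the spectrum contains a pair $\pm\mathrm i\omega$ with $\omega>0$.

Put this pair in the first block of a real Schur form of $-[d]A$, and subtract a small positive number from all the other diagonal entries. This is a small change of $A$, so the margin stays positive. In suitable linear coordinates, the field now reads $\dot\zeta=\mathrm i\omega\zeta$, $\dot v=Sv$, with $S$ Hurwitz. The coordinates $\theta=\arg\zeta$ and $p=|\zeta|-1$ give a one-parameter family of cycles. ∎

## References

[1] A. Gokhale, A. Davydov, and F. Bullo, "Contractivity of distributed optimization and Nash seeking dynamics," arXiv:2309.05873, 2023.

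[2] F. Bullo, *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing, 2023.

[3] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[4] D. Gabay and H. Moulin, "On the uniqueness and stability of Nash-equilibria in noncooperative games," in *Applied Stochastic Control in Econometrics and Management Science*. North-Holland, 1980.

[5] S. Li and T. Başar, "Distributed algorithms for the computation of noncooperative equilibria," *Automatica*, vol. 23, 1987.

[6] H. H. Rosenbrock, "A Lyapunov function with applications to some nonlinear physical systems," *Automatica*, vol. 1, 1963.

[7] J. Hofbauer and S. Sorin, "Best response dynamics for continuous zero-sum games," *Discrete and Continuous Dynamical Systems B*, vol. 6, 2006.

[8] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," arXiv:1712.08277, 2017.

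[9] Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson, "Convergence analysis of the best response algorithm for time-varying games," arXiv:2309.00307, 2023.

[10] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[11] S. Smale, "On the differential equations of species in competition," *Journal of Mathematical Biology*, vol. 3, 1976.

[12] G. Lumer, "Semi-inner-product spaces," *Transactions of the American Mathematical Society*, vol. 100, 1961.

[13] F. W. Wilson, "Smoothing derivatives of functions and applications," *Transactions of the American Mathematical Society*, vol. 139, 1969.
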